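# THE EXACT RANGE OF THE DINI CHARACTERIZATION OF $K$ DIRECTIONALLY LIPSCHITZIAN FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa, Gajardo, and Thibault characterized the $K$ directionally Lipschitzian property of lower semicontinuous functions on a Banach space by a bound on lower Dini derivatives, assuming $K$ convex and compact. We determine all nonempty closed bounded sets $K$ for which that characterization is true. Unless $0\in\operatorname{int}K$, the set must be compact, and convexity is replaced by a necessary and sufficient capture condition. When $0\notin K$, this condition says that $\mathbb R_+\overline{\mathrm{co}}\,K$ is not a linear subspace and that $K$ meets every broken half-line from the origin whose edges are directed by points of $K$. In that case the same sets govern the Bouligand characterization of closed sets. If the characterization is true for a compact set spanning at least $n$ dimensions, that set has positive $(n-1)$-dimensional Hausdorff measure. Totally disconnected examples show that the exponent is sharp. In every separable infinite dimensional Banach space, one totally disconnected compact set detects all compactly epi-Lipschitzian functions.

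**Key words.** lower Dini derivative, Bouligand tangent cone, directionally Lipschitzian function, compactly epi-Lipschitzian function, pursuit game

**AMS subject classifications.** Primary, 49J52; Secondary, 49N75, 28A78

## 1. Introduction

Directionally Lipschitzian functions, due to Rockafellar [13], are defined by bounding difference quotients near one direction. The compactly epi-Lipschitzian property, which originates with Borwein and Strójwas [2], lets that direction vary in a compact set. Treiman [14] showed that the first property can be read from lower Dini derivatives. Correa, Gajardo, and Thibault [6] brought both properties into one framework by allowing a bounded set $K$ of directions.

The results of [6] are not symmetric. For compact $K$, the $K$ directionally Lipschitzian property implies a Dini bound over $K$. In the other direction, a mean value inequality of Clarke–Ledyaev type [4] turns the Dini bound over $K$ into the Lipschitz-like property for the closed convex hull $\overline{\mathrm{co}}\,K$. An equivalence results when $K$ is convex and compact [6, Theorems 3.9(a) and 4.5(a)].

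Our aim is to find how far this hypothesis can be weakened. Theorem 3.5 describes, in any Banach space, all nonempty closed bounded $K$ for which the equivalence for functions holds. The description becomes a condition on polygonal paths when $0\notin K$ (Theorem 4.4) or when $K$ is compact with finite dimensional span (Theorem 5.1). For $0\notin K$ we also settle the equivalence for sets and, if $K$ is weakly closed and the space is Asplund, its weak version.

The resulting class is not described by convexity, connectedness, or the cone generated by $K$. For $-2\le c\le0$, the planar sets
$$K_c=(\{1\}\times[-1,0])\cup(\{2\}\times[c,2])\tag{1.1}$$
all meet exactly the same rays, but the equivalence holds for $K_c$ if and only if $c\le-1$.

Several of our tools have a history elsewhere. Ledyaev and Zhu [11] derived multidirectional mean value inequalities from approximate trajectories. The recursion in Definition 3.2 is a variant of Pontryagin's alternating sums [12], and passing to its complements follows the alternative between pursuit and evasion in differential games [10, 3]. Our path condition resembles the domain of dependence in Lorentzian geometry [8]. The inadequacy of Bouligand cones without compactness is familiar in invariance theory (see [5]); Proposition 3.1 gives the form needed here. To our knowledge, the range of validity of the characterizations in [6] has not been determined before.

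Section 2 fixes notation. Section 3 treats functions, and section 4 treats sets and the path condition. Section 5 contains the finite dimensional criterion and the lower bound on Hausdorff measure, and shows that every compact $K$ works for convex functions. The totally disconnected examples are built in section 6.

## 2. Preliminaries

Let $X\ne\{0\}$ be a real Banach space, with open and closed unit balls $B_X$ and $\overline B_X$. For a bounded set $A$ we put $|A|=\sup_{a\in A}\|a\|$. We write $d(\cdot,\cdot)$ for the infimum of the distances between points of two sets.

Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous (lsc), and let $\bar x,x\in\operatorname{dom}f$. We set
$$B_f(\bar x,r)=\{y\in \bar x+rB_X:\ |f(y)-f(\bar x)|<r\},\qquad d^-f(x;v)=\liminf_{v'\to v,\ t\to0^+}\frac{f(x+tv')-f(x)}{t}.$$
The Bouligand cone $T_B(S;x)$ consists of the limits of sequences $(x_n-x)/t_n$ with $x_n\in S$ and $t_n\to0^+$. Using weakly convergent sequences of directions instead gives $d_w^-f$ and $T_B^w$.

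For a nonempty bounded set $K$, consider two properties of $f$ at $\bar x$.

**$(L_K)$** There are $r>0$ and $\beta\in\mathbb R$ such that
$$\sup_{\delta>0}\ \inf_{v\in K+\delta B_X}\frac{f(x+tv+tb)-f(x)}t<\beta\qquad\forall x\in B_f(\bar x,r),\ t\in\,]0,r],\ b\in rB_X.\tag{2.1}$$

**$(D_K)$** There are $r>0$ and $\beta\in\mathbb R$ such that
$$\inf_{v\in K}d^-f(x;v+b)\le\beta\qquad\forall x\in B_f(\bar x,r),\ b\in rB_X.$$

Replacing $d^-$ by $d_w^-$ defines $(D_K^w)$. Property $(L_K)$ is the $K$ directionally Lipschitzian property of [6]. For compact $K$ the left side of (2.1) equals the ordinary infimum over $K$ [6, Lemma 2.1]. The function is *compactly epi-Lipschitzian* at $\bar x$ if $(L_K)$ holds for some compact $K$.

A closed set $S$ has one of these properties when its indicator function does. Thus $(L_K)$ and $(D_K)$ mean, respectively,
$$d(x+tb+tK,S)=0\qquad\text{and}\qquad T_B(S;x)\cap(b+K)\ne\emptyset$$
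for all $x\in S$ near $\bar x$, all small $b$, and all small $t>0$.

**THEOREM 2.1** ([6, Propositions 3.3, 3.4, 3.6, and 3.8]). *Let $K$ be nonempty, closed, and bounded.*

(a) *If $K$ is compact, $(L_K)$ implies $(D_K)$. If $K$ is weakly compact, $(L_K)$ implies $(D_K^w)$.*

(b) *Property $(D_K)$ implies $(L_{\overline{\mathrm{co}}K})$. If $X$ is Asplund, so does $(D_K^w)$.*

**DEFINITION 2.2.** A nonempty closed bounded set $K$ is a *test set* if $(L_K)$ and $(D_K)$ are equivalent for every lsc function on $X$ at every point of its domain.

An *$A$-path* is a continuous map $\gamma:[0,+\infty[\,\to X$ with $\gamma(0)=0$ that has finitely many affine pieces, each with velocity in $A$.

## 3. Directional characterizations

If $0\in\operatorname{int}K$, the choice $v=-b$ shows that $(L_K)$ and $(D_K)$ always hold. Outside this case, the next proposition will force test sets to be compact.

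**PROPOSITION 3.1.** *Let $K$ be bounded and not relatively compact (resp., not relatively weakly compact). There is a closed set $S\ni0$ that satisfies $(L_K)$ at $0$ and has $T_B(S;0)=\{0\}$ (resp., $T_B^w(S;0)=\{0\}$).*

*Proof.* There are $\theta>0$ and $k_j\in K$ with $\|k_j\|\ge2\theta$ such that

(3.1) no sequence $k_{j_n}+b_n$ with $j_n\to\infty$ and $\|b_n\|\le\theta$ converges (resp., converges weakly).

In the first case, take a $4\theta$-separated sequence and discard at most one term. In the second, Grothendieck's double limit criterion [9] gives $k_j\in K$ and $x_i^*\in\overline B_{X^*}$ such that the two iterated limits of $\langle x_i^*,k_j\rangle$ exist and differ by some $5\theta>0$. Then $\|k_j\|\ge2\theta$ for all but finitely many $j$, which we discard. Perturbations of norm at most $\theta$ change each iterated limit, along subsequences where it exists, by at most $\theta$. The same criterion therefore gives (3.1).

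Put
$$S=\{0\}\cup\bigcup_{j\ge1}S_j,\qquad S_j=\{s(k_j+b):\ s\ge1/j,\ \|b\|\le\theta\}.$$
Since $\|k_j+b\|\ge\theta$, each $S_j$ is closed and omits $0$. For the same reason, if $s_n>0$, $j_n\to\infty$, $\|b_n\|\le\theta$, and $s_n(k_{j_n}+b_n)$ converges (resp., converges weakly), then $(s_n)$ is bounded. By (3.1), $s_n\to0$, so the limit is $0$. This proves both that $S$ is closed and that the indicated cone is $\{0\}$.

Finally, let $x\in S$, $t>0$, and $\|b\|\le\theta$. If $x\in S_j$, or if $x=0$ and $j\ge1/t$, then $x+t(k_j+b)\in S_j$. Hence $(L_K)$ holds. □

We turn to the condition that replaces convexity.

**DEFINITION 3.2.** Let $Q$ and $L$ be nonempty bounded sets, with $Q$ closed and convex. Given $r,\eta,h>0$, put
$$W_0=L+\eta B_X,\qquad W_{i+1}=W_0\cup\{z:\ z+h(b+Q)\subset W_i\text{ for some }b\in rB_X\}.$$
We say that $L$ *captures* $Q$ if for every $r>0$ there are $\rho,T>0$ with the following property: for every $\eta>0$ and all sufficiently large $N$, the choice $h=T/N$ gives $\rho B_X\subset W_N$.

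In words, an arbitrarily weak control $b$ can bring every point near $0$ arbitrarily close to $L$ in bounded time, against an opponent who chooses velocities in $Q$.

**PROPOSITION 3.3.** *If $L$ captures $Q$, then $(L_Q)$ implies $(L_L)$.*

*Proof.* Let $r$ and $\beta>0$ be constants for $(L_Q)$ at $\bar x$. Choose $r_0\in\,]0,r]$ such that $f>f(\bar x)-r$ on $\bar x+r_0B_X$. Take $\rho,T$ from Definition 3.2 applied to $r/2$, and choose $r'\in\,]0,\rho[$ with
$$r'T\le r,\qquad r'\bigl(1+T(|Q|+r)\bigr)\le r_0,\qquad r'(1+\beta T)\le r.$$
Fix $x\in B_f(\bar x,r')$, $t\in\,]0,r']$, $b\in r'B_X$, and $\eta>0$. Take $N$ with $\rho B_X\subset W_N$, and put $h=T/N$ and $\varepsilon=\min\{\eta,hr/2\}$.

We construct $z_i\in W_{N-i}$ and $e_i\in\varepsilon B_X$ such that, with $x_i=x+t(b+z_i+e_i)$,
$$\|b+z_i\|\le ih(|Q|+r/2),\qquad f(x_i)\le f(x)+\beta tih.\tag{3.2}$$
By the choice of $r'$, these inequalities imply $x_i\in B_f(\bar x,r)$. Start with $z_0=-b$ and $e_0=0$.

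If $z_i\notin W_0$, then $i<N$ and $z_i+h(b_i+Q)\subset W_{N-i-1}$ for some $b_i\in(r/2)B_X$. Apply $(L_Q)$ at $x_i$ with step $th$ and perturbation $b_i-e_i/h\in rB_X$. We obtain $q\in Q$ and $e_{i+1}\in\varepsilon B_X$ with
$$f\bigl(x_i+t(hq+e_{i+1}+hb_i-e_i)\bigr)<f(x_i)+\beta th.$$
Then $z_{i+1}=z_i+h(b_i+q)$ satisfies (3.2).

The process stops at some $i\le N$ with $z_i\in W_0$. The vector $v=z_i+e_i$ lies in $L+2\eta B_X$ and satisfies $f(x+tv+tb)\le f(x)+t\beta T$. Since $\eta$ is arbitrary, $(L_L)$ holds with constants $r'$ and $\beta T+1$. □

For compact $K$, the following construction shows that no other bounded set can replace $\overline{\mathrm{co}}\,K$ in the first assertion of Theorem 2.1(b).

**PROPOSITION 3.4.** *Let $K$ be nonempty and compact, and let $L$ be a nonempty bounded set that does not capture $Q=\overline{\mathrm{co}}\,K$. There is a bounded lsc function $f:X\to\mathbb R$ that satisfies $(D_K)$ at every point and fails $(L_L)$ at $0$.*

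*Proof.* Fix $r>0$ for which Definition 3.2 fails. We build a sequence of increasingly deep wells and then place small copies of them near $0$.

(1) Fix an integer $j\ge1$ and take $\rho=1/j$ and $T=j$. There are $\eta>0$, an integer $N$, and $z_j\in\rho B_X\setminus W_N$, where $h=j/N$ satisfies $h(|K|+r)<\eta/2$. Put $Z_i=X\setminus W_{N-i}$ for $0\le i\le N$. Then $z_j\in Z_0$, each $Z_i$ misses $L+\eta B_X$, and the recursion gives, for $i<N$,
$$d(x,Z_i)<hr\quad\Longrightarrow\quad (x+hQ)\cap Z_{i+1}\ne\emptyset.\tag{3.3}$$

Every point of $h\operatorname{co}K$ has the form $\gamma(h)$ for a $K$-path $\gamma$. Since $Q$ is compact, there is a finite family $\Gamma$ of $K$-paths whose values at $h$ form an $hr/4$-net of $hQ$. Let $\Sigma$ consist of the pairs $(x,ih+s)$, with $0\le i<N$ and $0\le s\le h$, such that for some $\gamma\in\Gamma$
$$\|x-z_j\|\le(|K|+r)(ih+s),\qquad d\bigl(x+\gamma(h)-\gamma(s),Z_{i+1}\bigr)\le r(h+s)/4.\tag{3.4}$$
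This is a finite union of closed sets, and $(z_j,0)\in\Sigma$ by (3.3). Moreover, (3.4) gives $d(x,Z_{i+1})<\eta/2$, and hence $d(x,L)>\eta/2$.

Let $(x,\sigma)\in\Sigma$ with $\sigma<j$. We may assume that (3.4) holds with $s<h$. Indeed, if $s=h$, then $i+1<N$ and $d(x,Z_{i+1})\le hr/2$, so (3.3) allows us to replace $(i,h)$ by $(i+1,0)$ after changing $\gamma$. Let $k\in K$ be the right derivative of $\gamma$ at $s$. Then (3.4) yields
$$(x+t(k+b),\sigma+t)\in\Sigma\quad\text{for }\|b\|\le r/4\text{ and small }t>0.\tag{3.5}$$

Define
$$g_j(x)=\min\bigl(\{0\}\cup\{\sigma-j:\ (x,\sigma)\in\Sigma\}\bigr).$$
This function is lsc because $\Sigma$ is closed in $X\times[0,j]$. It takes values in $[-j,0]$, vanishes on $L+(\eta/2)B_X$, and satisfies $g_j(z_j)=-j$. It also vanishes outside a ball $R_jB_X$, which we choose to contain $L+B_X$.

(2) Choose $a_j\to0$ and $t_j>0$ such that $\sum_jjt_j<\infty$ and the balls $a_j+t_jR_jB_X$ are pairwise disjoint and omit $0$. The uniformly convergent series
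$$f(x)=\sum_{j\ge1}t_j\,g_j\bigl((x-a_j)/t_j\bigr)$$
defines a bounded lsc function with $f\le0=f(0)$. Where $f(x)=0$, we have $d^-f(x;\cdot)\le0$. Where $f(x)<0$, (3.5) gives $k\in K$ with $d^-f(x;k+b)\le1$ for $\|b\|\le r/4$. Thus $(D_K)$ holds everywhere.

Put $x_j=a_j+t_jz_j$. Then $x_j\to0$, $z_j\to0$, and $f(x_j)=-jt_j\to0$. For all $v$ in a sufficiently small enlargement of $L$,
$$t_j^{-1}[f(x_j+t_jv-t_jz_j)-f(x_j)]=j.$$
Therefore $(L_L)$ fails at $0$. □

Together, the three propositions identify the test sets.

**THEOREM 3.5.** *A nonempty closed bounded set $K\subset X$ is a test set if and only if either $0\in\operatorname{int}K$, or $K$ is compact and captures $\overline{\mathrm{co}}\,K$.*

*Proof.* Sufficiency follows from the opening remark of this section, Theorem 2.1, and Proposition 3.3. Conversely, let $K$ be a test set with $0\notin\operatorname{int}K$. A set with $T_B(S;0)=\{0\}$ cannot satisfy $(D_K)$ at $0$, so $K$ is compact by Proposition 3.1. Now apply Proposition 3.4 with $L=K$. □

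The next lemma is our means of verifying capture.

**LEMMA 3.6.** *Let $Q$ and $L$ be as in Definition 3.2. Suppose that for each $\varepsilon>0$ there are a bounded set $A$ with $Q\subset A+\varepsilon B_X$ and numbers $0<\delta\le T$ such that every $A$-path meets $L$ at a time in $[\delta,T]$. Then $L$ captures $Q$.*

*Proof.* Given $r>0$, use the hypothesis with $\varepsilon=r/2$ and put $\rho=\delta r/2$. Fix $\eta>0$, let $h=T/N$, and suppose that $z_0\in\rho B_X\setminus W_N$. Put $\lambda_i=\max\{0,1-ih/\delta\}$ and $u_0=0$.

We construct $a_i\in A$ and $u_i\in\varepsilon B_X$ such that
$$z_i:=\lambda_iz_0+h(a_1+\dots+a_i)+hu_i\notin W_{N-i}\qquad(0\le i\le N).$$
For $i<N$, the vector $b=(\lambda_{i+1}-\lambda_i)z_0/h-u_i$ lies in $rB_X$. Hence $z_i+h(b+q)\notin W_{N-i-1}$ for some $q\in Q$, and it suffices to write $q=a_{i+1}+u_{i+1}$.

Let $\gamma$ be an $A$-path with velocity $a_i$ on $[(i-1)h,ih]$. Take $s\in[\delta,T]$ with $\gamma(s)\in L$, and let $i=\lceil s/h\rceil$. Then $\lambda_i=0$ and $z_i\notin W_0$, so
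$$\eta\le\|z_i-\gamma(s)\|\le h(|A|+\varepsilon).$$
This is impossible for large $N$. □

## 4. Tangential characterizations

In this section $K$ is nonempty, closed, and bounded, $0\notin K$, and $Q=\overline{\mathrm{co}}\,K$. The control in Definition 3.2 can then be eliminated, and the counterexamples can be taken to be sets.

**DEFINITION 4.1.** The set $K$ is a *screen* if

(S1) every $K$-path meets $K$, and

(S2) the convex cone $\mathbb R_+Q$ is not a linear subspace.

**LEMMA 4.2.** *Assume (S1), and let $A\subset Q\setminus\{0\}$ be nonempty, closed, and convex. There are $0<\delta\le T$ such that every $A$-path meets $K$ at a time in $[\delta,T]$.*

*Proof.* Choose $\tau\in X^*$ with $\tau\ge1$ on $A$. Since $A\subset Q$, some $k\in K$ has $\tau(k)>0$. Put $T=1+\sup_K\tau$, and let $\gamma$ be an $A$-path.

We use the standard relaxation argument. Approximate each velocity of $\gamma$ by a convex combination of points of $K$, and cycle rapidly through those points in the corresponding proportions. This gives $K$-paths $\gamma_n\to\gamma$ uniformly on $[0,T]$, which we continue after time $T$ with velocity $k$.

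For large $n$, we have $\tau(\gamma_n(s))>\sup_K\tau$ whenever $s\ge T$. By (S1), $\gamma_n$ meets $K$ before time $T$. Passing to the limit gives $s\le T$ with $\gamma(s)\in K$, and necessarily $s\ge\delta:=d(0,K)/|A|$. □

**PROPOSITION 4.3.** *The following are equivalent:*

(a) *$K$ is a screen.*

(b) *$K$ captures $Q$.*

(c) *$(D_K)$ implies $(L_K)$ for all lsc functions.*

(d) *$(D_K)$ implies $(L_K)$ for all closed sets.*

*Proof.* (a) ⇒ (b). By (S2), some $q_0\in Q$ satisfies $-q_0\notin\mathbb R_+Q$. For $0<\lambda<1$, the set $A=(1-\lambda)Q+\lambda q_0$ is contained in $Q\setminus\{0\}$, and $Q\subset A+2\lambda|Q|\overline B_X$. Apply Lemmas 4.2 and 3.6.

(b) ⇒ (c) follows from Theorem 2.1(b) and Proposition 3.3, and (c) ⇒ (d) is immediate.

(d) ⇒ (a). We give a counterexample to (d) for each way in which (a) can fail.

(1) Suppose that a $K$-path $\gamma$, with last velocity $k$, misses $K$. Then $\dim X\ge2$, since on a line $\gamma$ would pass through $k$. The continuous positive function $d(\gamma(s),K)/(1+s)$ tends to $\|k\|$ as $s\to\infty$. Hence it is bounded below by some $2\theta\in\,]0,\|k\|]$.

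Choose $\tau\in X^*$ of norm one with $\tau(k)=\|k\|$, and put $c=1+\sup_K\tau$. Take $T>0$ with $\tau(\gamma(T))-\theta T\ge c$. The set
$$P=\bigcup_{0\le s\le T}\bigl(\gamma(s)+\theta s\overline B_X\bigr)$$
is closed and bounded, contains $0$, and satisfies $d(P,K)\ge2\theta$.

Fix $R$ with $P\cup(K+B_X)\subset RB_X$, and fix $u\in\ker\tau\setminus\{0\}$. Put $a_j=2^{-j}u-ct_jk/\|k\|$, with $t_j\to0^+$ so small that the balls $a_j+t_jRB_X$ are pairwise disjoint. Define
$$S=\{\tau\ge0\}\cup\bigcup_{j\ge1}(a_j+t_jP).$$
The pieces $a_j+t_jP$ accumulate only at $0$, so $S$ is closed.

At points of the half-space, the Bouligand cone contains $k+\theta B_X$. This covers the points of $a_j+t_jP$ with parameter $s=T$. At a point with parameter $s<T$, the cone contains $\gamma'_+(s)+\theta B_X$. Thus $(D_K)$ holds at $0$.

On the other hand, $a_j\in S$ and $d(a_j+t_jK,S)>0$. Indeed, $\tau\le-t_j$ on $a_j+t_jK$, and this set is at distance at least $2\theta t_j$ from the $j$th piece and at least $t_j$ from the other pieces. Hence $(L_K)$ fails at $0$.

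(2) Suppose that (S1) holds but $E=\mathbb R_+Q$ is a linear subspace. By Lemma 4.2 applied to singletons, $K$ meets every ray of $E$. Put $m=d(0,K)$ and consider the $3$-Lipschitzian function $\varphi(x)=\|x\|-2d(x,E)$.

If $x\ne0$ and $\varphi(x)\ge0$, choose $e\in E$ with $\|x+e\|\le\frac23\|x\|$. Then $0<\|e\|\le\frac53\|x\|$, and $k=\lambda e\in K$ for some $\lambda>0$. For $0<t\le1/\lambda$, convexity gives
$$\|x+tk\|\le\|x\|-t\lambda\|x\|/3\le\|x\|-tm/5.$$
Since $d(x+tk,E)=d(x,E)$, for these $t$ we obtain
$$\varphi(x+t(k+b))\le\varphi(x)\qquad\text{whenever }\|b\|\le m/15.\tag{4.1}$$

Fix $k_0\in K$, put $t_j=1/j!$, and define
$$S=\{\varphi\le0\}\cup\bigcup_{j\ge1}\{x:\ \varphi(x-t_jk_0)\le t_jm/2\}.$$
This set is closed because $t_j\to0$. By (4.1), $T_B(S;x)$ meets $b+K$ for every $x\in S\setminus\{0\}$ and $\|b\|\le m/15$. The same holds at $x=0$, since $t_j(k_0+b)\in S$ for all $j$. Thus $(D_K)$ holds at $0$.

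Now let $t=\sqrt{t_jt_{j+1}}$ and $x\in tK$. Since $\varphi$ equals the norm on $E$, we have $\varphi(x)\ge tm$ and
$$\varphi(x-t_ik_0)-\frac{t_im}2\ge\begin{cases}t_jm/2-t|K|&\text{if }i\le j,\\ tm-t_{j+1}(|K|+m/2)&\text{if }i>j.\end{cases}$$
For large $j$ both bounds exceed $tm/2$. Hence $d(tK,S)\ge tm/6$, and $(L_K)$ fails at $0$. □

**THEOREM 4.4.** *Let $K$ be nonempty, closed, and bounded, with $0\notin K$.*

(a) *Properties $(L_K)$ and $(D_K)$ are equivalent for all lsc functions if and only if $K$ is a compact screen.*

(b) *Let $X$ be Asplund and $K$ weakly closed. Properties $(L_K)$ and $(D_K^w)$ are equivalent for all lsc functions if and only if $K$ is a weakly compact screen.*

*Both assertions remain true with closed sets in place of lsc functions.*

*Proof.* Sufficiency follows from Theorem 2.1 and Propositions 4.3 and 3.3. Necessity follows from Propositions 3.1 and 4.3, whose counterexamples are closed sets. For (b), use also that $(D_K)$ implies $(D_K^w)$. □

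**EXAMPLE 4.5.** The intersection of the unit sphere with a closed convex cone $C\ne\{0\}$ is a screen exactly when $C$ is not a linear subspace. In $\mathbb R^n$, a closed hemisphere is therefore a test set, while the whole sphere is not.

For the sets (1.1), the $K_c$-paths trace the graphs of the piecewise affine $1$-Lipschitzian functions $\psi$ on $\mathbb R_+$ with $\psi(0)=0$. Such a graph avoids the first segment exactly when $\psi(1)>0$. The possible values of $\psi(2)$ then fill $]-1,2]$. Thus $K_c$ is a test set if and only if $c\le-1$.

## 5. The finite dimensional and convex cases

The next theorem completes the description by paths when $K$ has finite dimensional span.

**THEOREM 5.1.** *Let $K\ni0$ be compact, with $E=\operatorname{span}K$ finite dimensional, and put $Q=\overline{\mathrm{co}}\,K$.*

(a) *If $0\in\operatorname{int}_EQ$, then $K$ is a test set if and only if $0\in\operatorname{int}_EK$.*

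(b) *If $0\notin\operatorname{int}_EQ$, then $K$ is a test set if and only if, for each nonempty compact convex $A\subset\operatorname{int}_EQ$, there is $\delta>0$ such that every $A$-path meets $K\setminus\delta B_X$.*

*Proof.* Suppose that $K$ is a test set. It captures $Q$ by Proposition 3.4. Let $A\subset\operatorname{int}_EQ$ be nonempty, compact, and convex, and let $\pi:X\to E$ be a continuous linear projection. Choose $r>0$ with $A-\pi(rB_X)\subset Q$, and take $\rho,T$ from Definition 3.2. We claim that
$$\bigl(z+\gamma([0,T])\bigr)\cap K\ne\emptyset\quad\text{for all }z\in E\cap\rho B_X\text{ and all }A\text{-paths }\gamma.\tag{5.1}$$

Fix $\eta>0$ and a large $N$, and start at $z_0=z\in W_N$. As long as $z_i\in W_{N-i}\setminus W_0$, take the vector $b$ supplied by the recursion and put
$$q=h^{-1}[\gamma((i+1)h)-\gamma(ih)]-\pi b\in Q,\qquad z_{i+1}=z_i+h(b+q).$$
Then $\pi z_i=z+\gamma(ih)$ throughout, and $z_i\in W_0$ for some $i\le N$. The two compact sets in (5.1) are therefore at distance at most $\|\pi\|\eta$. Letting $\eta\to0$ proves the claim.

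In case (a), the choice $A=\{0\}$ gives $E\cap\rho B_X\subset K$. In case (b), choose $\tau\in X^*$ with $\tau\ge1$ on $A$, and $s_0>0$ with $s_0|A|<\rho$. Apply (5.1) to $z=\gamma(s_0)$ and the path $\gamma(s_0+\cdot)-\gamma(s_0)$. It follows that $\gamma$ meets $K$ at a point of norm at least $s_0/\|\tau\|$.

For the converses, use Lemma 3.6 and Theorem 3.5. In case (a), take $A=Q$ and $\delta=T$ so small that $\delta Q\subset K$. In case (b), take $A=(1-\lambda)Q+\lambda q_0$ with $q_0\in\operatorname{int}_EQ$ and $\lambda>0$ small. If $\tau\ge1$ on $A$, an $A$-path can meet $K\setminus\delta B_X$ only at times in $[\delta/|A|,\sup_K\tau]$. □

We deduce a lower bound on the size of test sets. Here $\mathcal H^s$ denotes Hausdorff measure.

**COROLLARY 5.2.** *If $K$ is a compact test set and $n$ is an integer with $1\le n\le\dim\operatorname{span}K$, then $\mathcal H^{n-1}(K)>0$.*

*Proof.* Let $\pi$ be a continuous linear projection onto an $n$-dimensional subspace $F$ spanned by points of $K$. If an lsc function $g$ on $F$ satisfies $(D_{\pi K})$ at a point, then $g\circ\pi$ satisfies $(D_K)$ there, because $d^-(g\circ\pi)(x;v)\le d^-g(\pi x;\pi v)$. Hence $g\circ\pi$ satisfies $(L_K)$. Restricting $x$ and $b$ to $F$ gives $(L_{\pi K})$ for $g$. With Theorem 2.1(a), this shows that $\pi K$ is a test set in $F$.

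By Lemma 4.2 and Theorems 4.4 and 5.1, $\pi K\setminus\{0\}$ meets every ray of a nonempty open cone in $F$. Its image under the locally Lipschitzian map $x\mapsto x/\|x\|$ thus contains a nonempty open part of the unit sphere of $F$. Hence $\mathcal H^{n-1}(\pi K)>0$, and the result follows because $\pi$ is Lipschitzian. □

For compact $K$, counterexamples to the equivalence must be nonconvex.

**PROPOSITION 5.3.** *If $K$ is nonempty and compact, then $(L_K)$ and $(D_K)$ are equivalent for every proper lsc convex function.*

*Proof.* By Theorem 2.1(a), only one implication needs proof. Assume $(D_K)$ at $\bar x$ with constants $r,\beta$. Give $X\times\mathbb R$ the maximum norm, and put
$$S=\operatorname{epi}f-(\bar x,f(\bar x)),\qquad K'=K\times\{\beta+r\},\qquad C=T_B(S;0)=\operatorname{cl}(\mathbb R_+S).$$
Since $C$ is the epigraph of $d^-f(\bar x;\cdot)$, we have $rB_{X\times\mathbb R}\subset C-K'$.

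By [6, Lemma 3.5], a function satisfies $(L_A)$ exactly when its epigraph satisfies $(L_{A\times\{\beta'\}})$ for some $\beta'$. Theorem 2.1(b) therefore makes $S$ compactly epi-Lipschitzian at $0$, and hence everywhere [6, Corollary 5.8]. By [1, Theorem 2.5], $Y=\operatorname{span}S$ is closed and of finite codimension, and $S$ has nonempty interior in $Y$.

Write $X\times\mathbb R=E\oplus Y$. Choose $u$ and $\rho>0$ with $\|u\|<r/2$ and $u+3\rho B_Y\subset S$. The sets $\lambda S+\rho B_Y$, $\lambda>0$, form an increasing cover of $C$ by open subsets of $Y$. One of them therefore contains the compact set $C\cap(\frac r2\overline B_E-u+K')$; fix that $\lambda$.

Let $b=e+y$ with $e\in\frac r2B_E$ and $y\in\rho B_Y$, and let $x\in S$ satisfy $(\lambda+1)\|x\|<\rho$. Choose $k\in K'$ with $e-u+k\in C$. Then
$$(\lambda+1)x+b+k\in\lambda S+u+3\rho B_Y\subset(\lambda+1)S.$$
By convexity, $x+t(b+k)\in S$ for $0<t\le1/(\lambda+1)$. Thus $S$ satisfies $(L_{K'})$ at $0$, and $f$ satisfies $(L_K)$ at $\bar x$. □

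## 6. Totally disconnected test sets

We now show that Corollary 5.2 is sharp and has no counterpart for topological dimension. The construction repeatedly replaces a flat piece by overlapping pieces at different heights, in the spirit of Venetian blind constructions [7].

**PROPOSITION 6.1.** *Let $A$ be a nonempty compact convex subset of a hyperplane $\{\tau=1\}$, where $\tau\in X^*$. There is a totally disconnected compact test set $K\subset[1,2]A$ that meets every $A$-path. It has the same span as $A$, and $(L_K)$ is equivalent to $(L_A)$. If this span has finite dimension $n$, one can arrange that $0<\mathcal H^{n-1}(K)<\infty$.*

*Proof.* If $A$ is a singleton, take $K=A$. Otherwise, call a nonempty compact subset of $sA$ a *plate of height $s$*. We construct finite families $\mathcal P_j$ of plates and numbers $\varepsilon_j>0$ such that:

(i) every $A$-path meets a plate of $\mathcal P_j$;

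(ii) the compact sets $P+[0,\varepsilon_j]A$, $P\in\mathcal P_j$, are pairwise disjoint and, for $j\ge1$, have diameter less than $1/j$;

(iii) their unions $K_j$ form a decreasing sequence.

Start with $\mathcal P_0=\{A\}$ and $\varepsilon_0=1$. Given $\mathcal P_j$, write each plate as a finite union of nonempty compact sets of diameter less than $1/(j+1)$, and list all these pieces as $P_1,\dots,P_m$. Choose small $\sigma_i\in\,]0,\varepsilon_j/2[$ so that the plates $P_i+\sigma_iA$ have distinct heights. These plates form $\mathcal P_{j+1}$.

If an $A$-path is in $P_i$ at time $s$, it is in $P_i+\sigma_iA$ at time $s+\sigma_i$. This gives (i). Conditions (ii) and (iii) hold when the $\sigma_i$ and $\varepsilon_{j+1}<\varepsilon_j/2$ are small enough, with $\varepsilon_{j+1}$ less than all gaps between the new heights.

By (ii), the compact set $K=\bigcap_jK_j$ is totally disconnected. For an $A$-path $\gamma$, the sets $\{s\in[1,2]:\gamma(s)\in K_j\}$ are nonempty, compact, and decreasing. Hence $\gamma$ meets $K$. In particular, $K$ meets every ray through $A$, so the two spans agree.

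Every $K$-path is a reparametrized $A$-path, and $\tau\ge1$ on $\overline{\mathrm{co}}\,K$. Thus $K$ is a screen, and a test set by Theorem 4.4. Lemma 3.6 shows that $K$ captures $A$ and that $A$ captures $[1,2]A\supset K$. By Proposition 3.3, $(L_K)$ and $(L_A)$ are equivalent.

Finally, suppose that the span has dimension $n<\infty$, and give it a Euclidean norm. Let $\mu_j$ be the total $(n-1)$-volume of the plates in $\mathcal P_j$. Obtain the pieces $P_i$ by cutting each plate along a cubic grid of mesh $\ell$ in its hyperplane. Since the plates are compact, $m\ell^{n-1}\le\mu_j+2^{-j}$ for small $\ell$.

Next choose the $\sigma_i$ and $\varepsilon_{j+1}$ so small that $\mu_{j+1}\le m\ell^{n-1}+2^{-j}$ and the new sets in (ii) have diameter at most $\sqrt n\,\ell$. Then $(\mu_j)$ is bounded, and so are the sums of the $(n-1)$th powers of these diameters. Therefore $\mathcal H^{n-1}(K)<\infty$. Positivity follows from Corollary 5.2. □

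Call a compact set $K$ *universal* if $(L_K)$ holds at every point where an lsc function is compactly epi-Lipschitzian. In finite dimensions, a universal set must be a neighborhood of $0$, as the indicator function of $\{0\}$ shows. The infinite dimensional situation is different.

**THEOREM 6.2.** *Let $X$ be separable and infinite dimensional. There is a totally disconnected compact set $K\subset X$ such that, for every lsc function and every point of its domain, the compactly epi-Lipschitzian property, $(L_K)$, and $(D_K)$ are equivalent. Every universal compact subset of $X$ has infinite Hausdorff dimension.*

*Proof.* Take increasing finite dimensional subspaces $E_n$ with dense union, and vectors $y_n\notin E_n$ with $\|y_n\|\le1/n$. The set $A_n=y_n+n\overline B_{E_n}$ lies in a closed hyperplane that omits $0$. Let $K_n$ be given by Proposition 6.1 for $A_n$.

Choose $\lambda_n>0$ so that the sets $\lambda_nK_n$ lie in pairwise disjoint closed spherical shells shrinking to $0$. Then
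$$K=\{0\}\cup\bigcup_{n\ge1}\lambda_nK_n$$
is compact and totally disconnected. By scaling, every $A_n$-path meets $K$ at a time in $[\lambda_n,2\lambda_n]$.

For each nonempty compact convex $Q$ and each $\varepsilon>0$, we have $Q\subset A_n+\varepsilon B_X$ for large $n$. By Lemma 3.6, $K$ captures $Q$. A compactly epi-Lipschitzian function satisfies $(L_Q)$ for some such $Q$, so Proposition 3.3 shows that $K$ is universal.

For any universal set $K'$, Theorem 2.1 shows that $(L_{K'})$ implies $(D_{K'})$, which in turn implies the compactly epi-Lipschitzian property. The three properties are thus equivalent, and $K'$ is a test set. Moreover, $K'$ lies in no closed linear hyperplane, because that hyperplane would be compactly epi-Lipschitzian without satisfying $(L_{K'})$. Its span is therefore infinite dimensional, and Corollary 5.2 applies for every $n$. □

**REMARK 6.3.** The set just constructed lies in a countable union of finite dimensional subspaces. By Baire's theorem, the rays through a residual subset of $\overline{\mathrm{co}}\,K$ meet $K$ only at $0$. Thus a test set that contains $0$ and has infinite dimensional span need not intercept even typical rays, in contrast with Theorems 4.4 and 5.1.

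## 7. Conclusions

For closed bounded $K$, compactness cannot be removed from the Dini characterization of [6] unless $0\in\operatorname{int}K$. Convexity can be weakened exactly to the capture condition. The resulting class contains totally disconnected sets, although a compact member spanning $n$ dimensions must have Hausdorff dimension at least $n-1$.

Two cases are not settled here. When $0\in K$, our necessity proof for capture uses functions, and we have not shown that closed sets alone force the same condition. For the weak Dini derivative, we have determined the range only among weakly closed bounded sets that omit $0$, in Asplund spaces.
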